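# Crowd-Size-Independent Stable Regret in Task Assignment Games for Mobile Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online task assignment is considered for a mobile crowdsensing (MCS) system in which a platform (MCSP) offers tasks of $Z$ types to $K$ mobile units (MUs), and neither side knows its own utilities. Known bounds on the stable regret depend on a smallest utility gap. In a heterogeneous crowd this gap is of order $1/K$ or less, so these bounds are uninformative until the horizon $T$ exceeds about $K^2$. To remove this obstacle, a decentralized algorithm called certified rejection with lottery rationing (CR-LR) is proposed. In every market, the regret of every MU against its best stable assignment is bounded in terms of the *number of near-ties per task*, with no assumption on the smallest gap. For random crowds that satisfy density and surplus conditions, with task supply proportional to $K$, the regret of the worst-off MU is $O(\sqrt T\log^{3/2}T)$ *uniformly in $K$*. This rate is optimal up to the logarithmic factor. In a fixed market without ties, the same algorithm has logarithmic regret.

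## I. Introduction

MCS relies on a large number of privately owned devices. A platform repeatedly publishes many tasks of a few types, and the devices compete for them. The value of a pairing depends on the time, energy and payment involved, and both sides discover it only by trying.

Simon, Ortiz, Saad and Klein [1] modeled this interaction as a matching game with bandit feedback. Their main theorem bounds the stable regret of each MU under their algorithm CA-MAB-SFS. Up to gap-dependent factors, the bound is

$$
O\!\left(\frac{Z^5K^2}{\varrho^{Z^4+1}}\;T^{1-c}\log T\right). \tag{1}
$$

Here $\varrho<1$ is determined by a parameter of the algorithm. For utilities in $[-1,1]$, the exponent is $c=g^2/(2Z)$, where $g$ is the smallest gap between two expected utilities of an MU. We ask whether the regret has to grow with the crowd at all.

### A. Research Challenges

*1) Near-ties are unavoidable.* Suppose that all expected utilities are independent and uniform on $[0,1]$, and that there are $K/2$ tasks. Then some MU has two options whose utilities differ by $O(1/K)$. The last MU admitted to a type and the first one refused are similarly close. Resolving one such comparison takes on the order of $K^2$ samples.

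*2) Errors propagate.* One wrong rejection can start a chain of further rejections. It can therefore cause linear regret for MUs whose own preferences are easy to learn. A guarantee for every MU cannot simply ignore the difficult comparisons.

### B. Related Works

We write all bounds in our notation. The symbol $\Delta$ stands for a smallest gap, whose exact definition varies between papers. Prior work falls into three groups.

*One-sided learning.* Stable regret was introduced in [2], and the analysis in [1] builds on the decentralized algorithm of [3]. For one-to-one markets, regret $O(Z\log T/\Delta^2)$ against the MU-optimal stable matching is obtained in [4], [5], and $O(K^2\log T/\Delta^2+Z\log T/\Delta)$ in [6]. A lower bound $\Omega(K\log T/\Delta^2)$ is given in [7]. The closest work is that of Kong and Li [8] on many-to-one markets. With $N$ tasks, at least $q$ of each type, they obtain $O(Z\log T/\Delta^2)$ if $K\le Zq$, and $O(K\min\{K,Z\}N\log T/\Delta^2)$ if $K\le N$.

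*Two-sided learning.* Logarithmic regret with unknown preferences on both sides is shown in [9], [10]. In centralized markets, Basu [11] and Athanasopoulos, George and Dimitrakakis [12] replace the smallest gap by the smallest gap needed to certify a stable, or the optimal stable, matching. Such a certificate must still separate the last admitted MU from the first refused one, so the first challenge remains.

*Modified benchmarks.* Lin, Mauras, Merlis and Perchet [13] use lotteries over matchings to handle ties in one-to-one markets. They guarantee a $1/O(\log K)$ fraction of each player's best stable utility and show that this is tight in general. Gap-free bounds are also known for an aggregate instability measure with transferable utility [14].

To our knowledge, no earlier bound on the individual MU-optimal stable regret stays sublinear in $T$ uniformly over the size of a heterogeneous crowd, even for centralized algorithms.

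### C. Contributions

Let $H=\max\{Z,\lceil K/q\rceil\}$. This load parameter stays bounded when the number of tasks of each type grows in proportion to $K$.

- We prove a regret bound for every market, including markets with ties, in which the smallest gap is replaced by a count of near-ties per task (Theorem 1). Without ties it gives $O(H\log(HT)/\Delta^2)$ in place of (1).
- For random crowds we bound the regret of the worst-off MU by $O(\sqrt T\log^{3/2}T)$, with a constant that does not depend on $K$ (Theorem 2).
- We show that the assignments themselves approach the MU-optimal stable assignment (Theorem 3).
- We prove lower bounds that hold even for centralized algorithms (Theorem 4). They match Theorem 2 up to the logarithmic factor, and Theorem 1 up to constants in crowded markets with long horizons.

Section II gives the model and Section III the algorithm. Sections IV and V state the upper and lower bounds, and Section VI concludes. The proofs are in the appendices.

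## II. System Model

There are MUs $k\in\{1,\dots,K\}$, task types $z\in\mathcal Z=\{1,\dots,Z\}$, and $T\ge2$ time slots. As in the analysis of [1], the same number $q_z\in\{1,\dots,K\}$ of tasks of type $z$ is published in each slot. We write $N=\sum_zq_z$ and $q=\min_zq_z$.

### A. Mobile Units

An MU performs at most one task per slot. If MU $k$ performs a task of type $z$, it obtains a random utility $U\in[-1,1]$, which is its payment minus the cost of its effort. The mean of $U$ is $u_{k,z}$. Staying idle is called option $0$ and has utility $u_{k,0}=0$.

### B. Mobile Crowdsensing Platform

From the same task the MCSP obtains a utility $V\in[-1,1]$, which is its earning minus the payment. The mean of $V$ is $v_{k,z}$. The pair $(U,V)$ has a fixed distribution for each $(k,z)$ and is drawn independently for each execution. Its two components may be correlated. We call the collection of these distributions a *market*.

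### C. Available Information

The MU observes $U$ and the MCSP observes $V$. No mean is known in advance, and MUs do not communicate with each other. All participants know $Z$, $H$ and $T$, and each MU knows its own index. We assume that all participants follow the protocol.

### D. Problem Formulation: Task Assignment Game

An assignment $\mu$ maps each MU to an option in $\mathcal Z\cup\{0\}$, with at most $q_z$ MUs at type $z$. Type $z$ is *full* if it has exactly $q_z$ MUs. Its *cutoff* is

$$
p^\mu_z=\begin{cases}\min\{v_{k,z}:\mu(k)=z\}&\text{if $z$ is full,}\\ 0&\text{otherwise.}\end{cases}
$$

**Definition 1.** An assignment $\mu$ is *stable* if

1. $u_{k,z}\ge0$ and $v_{k,z}\ge0$ whenever $\mu(k)=z\in\mathcal Z$, and
2. no MU $k$ and type $z$ satisfy both $u_{k,z}>u_{k,\mu(k)}$ and $v_{k,z}>p^\mu_z$.

This is the usual absence of blocking pairs, with idle MUs and vacant tasks allowed. As in [13], let $u_k^*$ be the largest value of $u_{k,\mu(k)}$ over all stable $\mu$. If $X_t$ is the assignment in slot $t$, the stable regret of MU $k$ is

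$$
R_k(T)=\mathbb E\sum_{t=1}^T\big(u^*_k-u_{k,X_t(k)}\big). \tag{2}
$$

A bound on (2) also bounds the regret against any fixed stable assignment, which is the quantity studied in [1].

## III. Certified Rejection with Lottery Rationing

CR-LR rejects an MU from a type only when the data certify that no stable assignment places it there. The remaining applicants may outnumber the tasks. In that case they share the tasks by lottery.

Define

$$
\ell=\ln(4ZHT^3),\qquad r(n)=\sqrt{2\ell/n},\qquad r(0)=\infty,\qquad s=\lfloor q/T\rfloor .
$$

Let $n_{k,z}$ be the number of tasks of type $z$ that MU $k$ has performed before the current slot, and let $r_{k,z}=r(n_{k,z})$. The MU keeps the interval $[\underline u_{k,z},\overline u_{k,z}]$ of radius $r_{k,z}$ around its empirical mean. The MCSP keeps $[\underline v_{k,z},\overline v_{k,z}]$ in the same way. An unsampled pair has the interval $(-\infty,\infty)$, and option $0$ has the interval $\{0\}$.

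Each slot is either an *ordinary* slot or a *survey* slot. A slot is ordinary unless the MCSP has announced a survey.

**Algorithm 1: CR-LR (MU $k$, ordinary slot).** Initially $S_k=\mathcal Z\cup\{0\}$.

1. Compute $A_k=\{z\in S_k:\overline u_{k,z}\ge\max_{y\in S_k}\underline u_{k,y}\}$.
2. If $A_k=\{0\}$, make no offer.
3. Otherwise, make an offer for a least sampled type $z\in A_k\setminus\{0\}$. Mark it *firm* if $A_k=\{z\}$, and *tentative* if not.
4. If accepted, perform the task. If deferred, stay idle. If rejected, stay idle and delete $z$ from $S_k$.

**Algorithm 2: CR-LR (MCSP, ordinary slot).** Initially $\gamma=0$ and $p_z=0$ for all $z$. Steps 1–3 are carried out for each type $z$.

1. If there are at least $q_z+s$ firm offers, let $p$ be the $(q_z+s)$-th largest $\underline v_{k,z}$ among them, and set $p_z\leftarrow\max\{p_z,p\}$.
2. Reject every offer with $\overline v_{k,z}<p_z$. The other applicants form the *pool* $D_z$.
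3. Accept a uniformly random subset of $D_z$ of size $\min\{q_z,|D_z|\}$ and defer the rest. Let $\rho_z$ be the deferred fraction of the pool, with $\rho_z=0$ for an empty pool.
4. Add $\rho=\max_z\rho_z$ to $\gamma$. If $\gamma\ge1$, subtract $1$ from $\gamma$ and announce that the next slot is a survey.

In the $i$-th survey, MU $k$ performs a task of type $1+((k+i)\bmod H)$, or stays idle if this number exceeds $Z$. At most $\lceil K/H\rceil\le q$ MUs are sent to any type. Any $H$ consecutive surveys sample every pair $(k,z)$ once.

Several components have precedents. Algorithm 1 uses confidence-based elimination [15]. Basing rejections only on offers that are known to be their senders' favorites is the idea of AETDA [8]. Round-robin exploration is used in [5], and the counter $\gamma$ is modeled on the counter that triggers free sensing in [1]. Randomizing over unstable assignments appears in [13]. What is new is the lottery among all offers that cannot yet be rejected, together with its analysis. The margin $s$ lets a few confidence intervals fail, which keeps even $\log K$ out of the bounds.

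## IV. Convergence and Regret Bound Analysis for CR-LR

### A. Solution with Complete Information

Let $\Delta\in[0,1]$ be the largest number such that

- for each $k$, the numbers $u_{k,0},\dots,u_{k,Z}$ differ pairwise by at least $\Delta$, and
- for each $z$, the numbers $0,v_{1,z},\dots,v_{K,z}$ differ pairwise by at least $\Delta$.

The market is *generic* if $\Delta>0$. Deferred acceptance [16], with arbitrary tie-breaking, yields a stable assignment in every market. In a generic market it yields a stable assignment $\mu^*$ with $u_{k,\mu^*(k)}=u_k^*$ for all $k$. Let $p^*$ be the cutoff vector of $\mu^*$. Definition 1 then gives the cutoff description familiar from [17]:

$$
\mu^*(k)\ \text{ is the best option of MU $k$ in }\ \{0\}\cup\{z: v_{k,z}\ge p^*_z\}. \tag{3}
$$

A learner need not identify $\mu^*$ in order to compete with it. Suppose that two indistinguishable MUs compete for the last of $q$ tasks. Choosing between them leaves the rightful one idle half of the time. Rotating all $q+1$ MUs through the $q$ tasks costs each of them only a $1/(q+1)$ share of its utility.

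### B. Convergence and Regret Bounds for CR-LR

Let $g_{k,z}=\min_{y\ne z}|u_{k,z}-u_{k,y}|$, where $y$ ranges over $\mathcal Z\cup\{0\}$, and let $g_k=\min_{z\in\mathcal Z}g_{k,z}$.

**Definition 2.** For $\varepsilon>0$, let

$$
a_z(\varepsilon)=|\{k:g_{k,z}<\varepsilon\}|,\qquad b_z(\varepsilon)=\max_{x\in\mathbb R}|\{k:x\le v_{k,z}<x+\varepsilon\}|-1 .
$$

The *tie profile* of the market is

$$
\eta(\varepsilon)=\max_{z\in\mathcal Z}\frac{a_z(\varepsilon)+b_z(\varepsilon)}{q_z}.
$$

Thus $\eta(\varepsilon)$ counts near-ties per task. It plays a role similar to the margin condition for bandits with covariates [18].

**Theorem 1.** *In every market, for every MU $k$ and every $\varepsilon\in(0,1]$, CR-LR satisfies*

$$
R_k(T)\le\frac{103H\ell}{\varepsilon^2}+3\eta(\varepsilon)T+\min\Big\{12\sqrt{ZT\ell},\ \frac{32Z\ell}{g_k}\Big\}. \tag{4}
$$

*In particular, $R_k(T)\le135H\ell/\Delta^2$ in every generic market.*

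*Proof.* See Appendix A. ∎

The algorithm does not know $\varepsilon$ or $\eta$, so (4) holds with the best choice of $\varepsilon$. The bound (1) involves only MU-side gaps, and it rests on [3], where the platform's ranking is known and strict. If the MCSP knows its utilities and has no ties, it can use intervals of width zero. The term $b_z$ then disappears, and (4) gives $135H\ell/g^2$ with $g=\min\{1,\min_kg_k\}$.

We next consider a *random crowd*, in which the vectors $\theta_k=(u_{k,z},v_{k,z})_{z\in\mathcal Z}$ are drawn once, before the first slot. They need not be identically distributed. We assume the following for some $L\ge1$ and $\lambda,\sigma\in(0,1]$.

- **(C1) Heterogeneity.** The $\theta_k$ are independent. Each $v_{k,z}$, and each difference $u_{k,z}-u_{k,y}$ with $y\in(\mathcal Z\cup\{0\})\setminus\{z\}$, has a density bounded by $L$.
- **(C2) Coverage.** For all $k$ and $z$, and conditionally on the coordinates of $\theta_k$ for the other types, $\mathbb P(u_{k,z}>0,\ v_{k,z}\in I)\ge\lambda|I|$ for every interval $I\subseteq[0,1]$.
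- **(C3) Surplus.** Either $N\le(1-\sigma)K$, or every MU has $\max_{z\in\mathcal Z}u_{k,z}<0$ with probability at least $2\sigma$.

The uniform example of Section I-A satisfies these conditions with $L=\lambda=1$ and $\sigma=1/2$. They also hold, for any task supply, if the $\theta_k$ are independent with densities bounded above and away from zero on $[-1,1]^{2Z}$.

From now on, $C$ denotes a quantity bounded by a fixed polynomial in $H$, $L$, $1/\lambda$ and $1/\sigma$. Its value may change between occurrences. It has no other dependence on $K$ and none on $T$.

**Theorem 2.** *Under (C1)–(C3), for all $K$ and all $T\ge2$, CR-LR satisfies*

$$
\mathbb E_\theta\Big[\max_kR_k(T)\Big]\le C\sqrt T\,\ln^{3/2}T .
$$

*Proof.* See Appendix B. ∎

Here $R_k(T)$ is measured against the exact MU-optimal stable assignment of the realized market, and the maximum is inside the expectation. The algorithm does not know $L$, $\lambda$ or $\sigma$.

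**Theorem 3.** *CR-LR converges to $\mu^*$ in the following senses.*

*(a) In a generic market with $T>q$, the expected number of slots with $X_t\ne\mu^*$ is $O(KH\ell/\Delta^2)$.*

*(b) Under (C1)–(C3), with the expectation also taken over the crowd,*

$$
\frac1{KT}\,\mathbb E\sum_{t=1}^T\big|\{k:X_t(k)\ne\mu^*(k)\}\big|\le C\Big(\frac{\ln^{3/2}T}{\sqrt T}+\frac{\ln(KT)}{K}\Big).
$$

*Proof.* See Appendix C. ∎

Each misassigned MU changes the MCSP's expected utility by at most $2$. Hence Theorem 3 also bounds the platform's loss relative to $\mu^*$.

### C. Computational Complexity Analysis

An MU needs $O(Z)$ memory and $O(Z)$ operations per slot. The MCSP needs $O(KZ)$ memory and, with linear-time selection, $O(K+Z)$ operations per slot. An offer consists of a type and one bit, a reply takes one of three values, and a survey is announced with one broadcast bit.

## V. Lower Bounds and Discussion

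### A. Lower Bounds

The following bounds apply to every algorithm, including a central controller that sees all observations and chooses all assignments.

**Theorem 4.**

*(a) For every even $K$ there is a random crowd satisfying (C1)–(C3), with $H=L=2$, $\lambda=1$ and $\sigma=1/2$, in which every algorithm has*

$$
\mathbb E_\theta\Big[\max_kR_k(T)\Big]\ge\frac{\sqrt T}{80}\qquad\text{for all }T.
$$

*(b) Let $q_z=q$ for all $z$, let $K\ge\max\{2,Z\}\,q$, and let $m\in\{0,\dots,q\}$. Suppose that $0<\varepsilon\le\frac18\min\{\frac1Z,\frac{m+1}K\}$ and $T\ge(H/\varepsilon^3)^2$. For every algorithm there is a market with $\eta(\varepsilon)\le m/q$ in which*

$$
\max_kR_k(T)\ge\max\Big\{\frac{H\ln T}{256\,\varepsilon^2},\ \frac{mT}{4q}\Big\}.
$$

*Consequently, the minimax regret over these markets is $\Theta(H\ln T/\varepsilon^2+mT/q)$, with absolute constants.*

*Proof.* See Appendix D. ∎

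### B. Discussion

The gain over earlier work comes from having many tasks of each type. In a one-to-one market $H\ge K$, and the bounds of [6] or [12] can be smaller than (4), for example when $Z\gg K^2$.

The results concern a new algorithm and do not sharpen the analysis of CA-MAB-SFS itself. In particular, the MCSP must be willing to run the lottery instead of always accepting the offers that currently look best. Theorem 3 bounds what this costs the platform.

## VI. Conclusion

We have shown that the individual cost of learning a stable task assignment need not grow with the crowd. CR-LR postpones every rejection that it cannot certify and spreads the resulting shortage over all applicants of a type. Its regret is logarithmic in a fixed generic market. In random crowds with bounded load, it is of order $\sqrt T$, up to logarithms, for every crowd size. It remains open whether (C2) and (C3) can be dropped from Theorem 2, and what the optimal logarithmic factor and dependence on $H$ in that theorem are.

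## Appendix A: Proof of Theorem 1

The proof reduces the regret to the cumulative congestion

$$
\Gamma_t=\sum_{\tau\le t}\rho(\tau),
$$

where $\rho(\tau)$ is the value of $\rho$ in slot $\tau$ and is $0$ in survey slots. There are at most $\Gamma_T$ surveys in total, and exactly $\lfloor\Gamma_{t-1}\rfloor$ surveys precede an ordinary slot $t$.

Draw in advance a table of $T$ samples of $(U,V)$ for each pair $(k,z)$, to be revealed in order. The random numbers used in the lotteries are independent of this table. Call MU $k$ *reliable* if, for all $z$ and $1\le n\le T$, the averages of the first $n$ samples are within $r(n)$ of $u_{k,z}$ and $v_{k,z}$, respectively. By Hoeffding's inequality, an MU is unreliable with probability at most $4ZTe^{-\ell}=1/(HT^2)$.

Let $\mathcal G$ be the event that at most $s$ MUs are unreliable. Since $K/H\le q$ and $s+1>q/T$, Markov's inequality gives

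$$
\mathbb P(\mathcal G^c)\le\frac{K}{HT^2(s+1)}\le\frac1T. \tag{5}
$$

**Lemma 1.** *Let $k$ be reliable. If it makes a firm offer for $z$, then $z$ is its unique best option in $S_k$. If it makes no offer, then $0$ is its unique best option in $S_k$. If it makes a tentative offer for $z$, then*

$$
g_{k,z}\le4r_{k,z}\qquad\text{and}\qquad\max_{y\in S_k}u_{k,y}-u_{k,z}\le4r_{k,z}.
$$

*Proof.* Every best option in $S_k$ belongs to $A_k$, which gives the first two claims. The intervals of all options in $A_k$ contain the point $\max_{y\in S_k}\underline u_{k,y}$, and the chosen type $z$ has the largest radius among them. Hence $|u_{k,y}-u_{k,z}|\le4r_{k,z}$ for all $y\in A_k$. For a tentative offer, $A_k$ contains an option other than $z$. ∎

**Lemma 2.** *On $\mathcal G$, the following hold at all times for every stable $\mu$: $p_z\le p_z^\mu$ for all $z$, and $\mu(k)\in S_k$ for all reliable $k$.*

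*Proof.* Both statements hold initially. Suppose that they hold at the start of a slot in which $p_z$ is raised to $p$. Then at least $q_z$ reliable MUs make firm offers for $z$ and have $v_{k,z}\ge p$.

If one of them has $\mu(k)\ne z$, then $u_{k,z}>u_{k,\mu(k)}$ by Lemma 1, and stability gives $p\le v_{k,z}\le p_z^\mu$. Otherwise these MUs fill type $z$ in $\mu$, and again $p\le p^\mu_z$.

A reliable MU with $\mu(k)=z$ therefore has $\overline v_{k,z}\ge v_{k,z}\ge p_z^\mu\ge p_z$ after the update, so it is not rejected from $z$. ∎

**Lemma 3.** *For every MU $k$,*

$$
R_k(T)\le3\,\mathbb E[\Gamma_T\mathbf 1_{\mathcal G}]+3Z+4+\min\{12\sqrt{ZT\ell},\ 32Z\ell/g_k\}.
$$

*Proof.* The event that $\mathcal G$ fails or $k$ is unreliable has probability at most $2/T$, so it contributes at most $4$. Fix a table outside this event. By Lemma 2, $\max_{y\in S_k}u_{k,y}\ge u^*_k$ at all times. We bound the loss $u_k^*-u_{k,X_t(k)}$ for each kind of slot.

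- Surveys cost at most $2\Gamma_T$ in total.
- The MU is rejected at most $Z$ times, and each rejection costs at most $1$.
- In slot $t$ it is deferred with conditional probability at most $\rho(t)$. The expected cost of deferrals is thus at most the expectation of $\Gamma_T$.
- By Lemma 1, an ordinary slot with no offer, or with an accepted firm offer, has nonpositive loss.

It remains to consider accepted tentative offers for a type $z$ with $d=u^*_k-u_{k,z}>0$. Lemma 1 gives $d\le4r_{k,z}$, that is, $n_{k,z}\le32\ell/d^2$. Each acceptance increases $n_{k,z}$, so this type costs at most $2+32\ell/d$.

Since $d\ge g_k$, the total over all types is at most $2Z+32Z\ell/g_k$. Alternatively, treating the types with $d<x$ separately bounds the total by $2Z+32Z\ell/x+xT$. For $x=\sqrt{32Z\ell/T}$ this is at most $2Z+12\sqrt{ZT\ell}$. ∎

**Size of the pools.** Consider an ordinary slot on $\mathcal G$, after the update of $p_z$. Let $\mathcal T_z$ be the set of reliable members of $D_z$ with tentative offers. Let $\mathcal M_z$ be the set of reliable members with firm offers and $\underline v_{k,z}\le p_z$. Pool members have $\overline v_{k,z}\ge p_z$, so

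$$
|v_{k,z}-p_z|\le2r_{k,z}\qquad\text{for }k\in\mathcal M_z. \tag{6}
$$

By the update rule, at most $q_z+s-1$ firm offers have $\underline v_{k,z}>p_z$. At most $s$ MUs are unreliable. Therefore

$$
|D_z|-q_z\le2s+|\mathcal T_z|+|\mathcal M_z|-1. \tag{7}
$$

**Bound on the congestion.** Let $n_\varepsilon=\lfloor32\ell/\varepsilon^2\rfloor+1$, so that $4r(n_\varepsilon)<\varepsilon$. In an ordinary slot with $\Gamma_{t-1}\ge Hn_\varepsilon$, the surveys have sampled every pair at least $n_\varepsilon$ times. Lemma 1 then gives $|\mathcal T_z|\le a_z(\varepsilon)$, and (6) gives $|\mathcal M_z|-1\le b_z(\varepsilon)$. By (7) and $s\le q/T$, we obtain $\rho(t)\le\eta(\varepsilon)+2/T$. Hence, on $\mathcal G$,

$$
\Gamma_T\le Hn_\varepsilon+3+\eta(\varepsilon)T. \tag{8}
$$

Insert (8) into Lemma 3. Since $\ell>3$, we have $3H+3Z+13\le19H\le7H\ell/\varepsilon^2$, and (4) follows.

In a generic market $\eta(\Delta)=0$ and $g_k\ge\Delta$, which gives the last claim of the theorem. If the MCSP knows its utilities and has no ties, then $|\mathcal M_z|\le1$ in every slot, which justifies the remark after the theorem. ∎

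## Appendix B: Proof of Theorem 2

The difficulty is that the thresholds $p_z$ move, so the set of MUs close to a threshold keeps changing. We prove two inequalities. The first says that thresholds far below $p^*$ force high congestion. The second says that well-sampled MUs can account for only about half of that congestion. The rest is charged to samples that each pair needs only once.

Set

$$
\Lambda=\ln(4ZKT),\quad\kappa=\frac{\lambda\sigma}2,\quad h=\frac{8Z\Lambda}{\lambda\sigma K},\quad B=\frac{48LH}{\kappa},\quad w=Bh .
$$

Note that $B\ge4$ and $w\le C\Lambda/K$.

**Step 1: Regular markets.** Call a market *regular* if it is generic and the following hold for every type $z$.

- **(R1)** Every interval of length $x$ contains at most $2LK(x+2h)$ of the values $v_{1,z},\dots,v_{K,z}$.
- **(R2)** For every $x\in[0,p_z^*]$, at least $\kappa K(x-2h)$ MUs are idle in $\mu^*$ and have $u_{k,z}>0$ and $v_{k,z}\ge p_z^*-x$.

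We show that the market is regular with probability at least $1-3/T$. By (C1) it is generic almost surely. We use the Chernoff bounds for a sum $S$ of independent indicators:

$$
\mathbb P(S\ge2a)\le e^{-a/3}\ \text{ if }\mathbb ES\le a,\qquad\mathbb P(S\le a/2)\le e^{-a/8}\ \text{ if }\mathbb ES\ge a.
$$

Divide the real line into cells $[ih,(i+1)h)$, $i\in\mathbb Z$. At most $4K$ cells meet $[-1,1]$, and $LKh\ge8\Lambda$. Hence, except with probability $4ZKe^{-8\Lambda/3}\le1/T$, each cell contains at most $2LKh$ values of each type. An interval of length $x$ meets at most $x/h+2$ cells, which gives (R1).

Property (R2) is trivial if $h>1$, so let $h\le1$. Then $\sigma K\ge8\Lambda$. By (C3), at least $\sigma K$ MUs are idle in $\mu^*$, except with probability $e^{-\sigma K/4}\le1/T$. For a vector $p\in\mathbb R^Z$, define

$$
J_z(p)=\{k:\ \text{for all }y\in\mathcal Z\setminus\{z\},\ u_{k,y}\le0\text{ or }v_{k,y}<p_y\}.
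$$

Condition on all coordinates for the types other than $z$. As $p$ varies, $J_z(p)$ ranges over at most $(K+1)^{Z-1}$ fixed sets. Take one such set with at least $\sigma K$ members, and one of the at most $K$ cells inside $[0,1]$. By (C2), except with probability $e^{-\lambda\sigma Kh/8}=e^{-Z\Lambda}$, at least $\kappa Kh$ members have $u_{k,z}>0$ and $v_{k,z}$ in that cell. The total failure probability over types, sets and cells is at most $Z(2K)^Ze^{-Z\Lambda}\le1/T$.

By (3), $J_z(p^*)$ contains all idle MUs, and each of its members with $v_{k,z}<p_z^*$ is idle. The interval $[p^*_z-x,p^*_z)$ contains at least $x/h-2$ cells. This proves (R2).

**Step 2: Unresolved offers.** In Steps 2–4, fix a regular market and a table in $\mathcal G$. Define

$$
d_{k,z}=\min\big\{g_{k,z},\ |v_{k,z}|,\ \max\{|v_{k,z}-p_z^*|,w\}\big\}.
$$

Call a triple $(k,z,n)$ with $0\le n<T$ *unresolved* if at least one of the following holds.

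- **(U1)** $d_{k,z}\le2B\,r(n)$.
- **(U2)** $|v_{k,z}-p^*_z|\le2w$, and $|v_{k,z}-v_{j,z}|\le4r(n)$ for some MU $j\ne k$.

Let $W$ be the number of unresolved triples. It depends only on the market.

Call the offer of a reliable MU $k\in D_z$ unresolved if $(k,z,n_{k,z})$ is unresolved, and *resolved* otherwise. By Lemma 1, all offers in $\mathcal T_z$ are unresolved.

In an ordinary slot $t$, let $Y(t)$ be the number of accepted unresolved offers, and let $\bar Y(t)$ be its conditional expectation just before the lottery. Let $Q(t)$ be the number of rejections. Each acceptance increases $n_{k,z}$, and each pair is rejected at most once. Summing over ordinary slots gives

$$
\sum_tY(t)\le W,\qquad\sum_tQ(t)\le KZ. \tag{9}
$$

We now fix an ordinary slot and omit $t$. After the update of the thresholds, let $\delta=\max_z(p_z^*-p_z)$. By Lemma 2, $0\le p_z^*-p_z\le\delta$ for all $z$.

**Step 3: Low thresholds force congestion.** We claim that

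$$
\kappa K(\delta-2h)\le K\rho+Q+Y+2s. \tag{10}
$$

Let $n^*$ be the number of MUs that have a task in $\mu^*$. By Lemmas 1 and 2, each reliable one among them makes an offer.

Let $z$ attain $\delta$. A reliable MU with $u_{k,z}>0$ and $v_{k,z}\ge p_z$ has never been rejected from $z$, because thresholds never decrease. It therefore also makes an offer. By (R2), there are at least $n^*+\kappa K(\delta-2h)-s$ offers in total.

Of these, $Q$ are rejected and $\sum_y\rho_y|D_y|\le K\rho$ are deferred. It remains to show that at most $n^*+Y+s$ are accepted.

A type that is full in $\mu^*$ accepts no more MUs than it has in $\mu^*$. Let $y$ be a type that is not full, so that $p^*_y=p_y=0$. Consider a reliable MU $k$ that is accepted at $y$ and has $\mu^*(k)\ne y$. If its offer is tentative, it is unresolved. If it is firm, then Lemmas 1 and 2 and stability give $v_{k,y}\le0$. Since $\overline v_{k,y}\ge0$, we have $|v_{k,y}|\le2r_{k,y}$, so the offer is again unresolved. This proves (10).

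The quantities $\delta$, $\rho$ and $Q$ are determined before the lottery. Hence (10) also holds with $\bar Y$ in place of $Y$.

**Step 4: Charging congestion to unresolved offers.** Let $\mathcal F_z$ be the set of members of $\mathcal M_z$ whose offers are resolved. If $\rho_z>0$, each pool member is accepted with probability $q_z/|D_z|$. The number of unresolved offers in $D_z$, divided by $|D_z|$, is then at most $\bar Y/q_z$. Dividing (7) by $|D_z|$ and using $1/q\le H/K$, we obtain

$$
\rho\le\frac2T+\frac HK\,\bar Y+\frac HK\max_z\big(|\mathcal F_z|-1\big)^+ . \tag{11}
$$

By (6), each $k\in\mathcal F_z$ satisfies $|v_{k,z}-p_z^*|\le\delta+2r_{k,z}$. For any resolved offer with this property, the failure of (U1) gives $2Br_{k,z}<\max\{\delta+2r_{k,z},w\}$, and hence

$$
r_{k,z}<\max\{\delta,w\}/B. \tag{12}
$$

*Case $\delta<w$.* By (12), each $k\in\mathcal F_z$ has $|v_{k,z}-p_z^*|\le2w$. If $\mathcal F_z$ had two members, then by (6) the one with the larger radius would satisfy (U2). Thus $|\mathcal F_z|\le1$, and the last term of (11) vanishes.

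*Case $\delta\ge w$.* By (6) and (12), the values $v_{k,z}$ with $k\in\mathcal F_z$ lie in an interval of length $4\delta/B$. Since $h\le\delta/B$, (R1) gives $|\mathcal F_z|\le12LK\delta/B$. The last term of (11) is therefore at most $\kappa\delta/4$. Moreover $\delta-2h\ge\delta/2$ and $s\le K/T$, so (10) gives

$$
\frac{\kappa\delta}4\le\frac12\Big(\rho+\frac{Q+\bar Y}K+\frac2T\Big).
$$

In both cases, rearranging (11) yields

$$
\rho\le\frac6T+\frac{3H\bar Y+Q}{K}.
$$

Sum over the ordinary slots, take the expectation over the lotteries, and use (9). For every regular market,

$$
\mathbb E[\Gamma_T\mathbf 1_{\mathcal G}]\le6+Z+\frac{3HW}K. \tag{13}
$$

**Step 5: Counting unresolved triples.** Let $\mathcal R$ be the event that the market is regular. We show that

$$
\mathbb E_\theta[W\mathbf 1_{\mathcal R}]\le CK\sqrt T\ln^{3/2}T. \tag{14}
$$

There are $KZ$ triples with $n=0$. For the others we use $\sum_{n=1}^{T}r(n)\le2\sqrt{2\ell T}$.

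*Triples satisfying (U1).* Fix $z$ and $n\ge1$, and let $x=2Br(n)$. By (C1), $\mathbb P(g_{k,z}\le x)\le2ZLx$ and $\mathbb P(|v_{k,z}|\le x)\le2Lx$. The third term in $d_{k,z}$ can be at most $x$ only if $x\ge w\ge h$. In that case (R1) allows at most $8LKx$ MUs with $|v_{k,z}-p^*_z|\le x$. Summing over $z$ and $n$, these triples contribute at most $CK\sqrt{T\ln T}$.

*Triples satisfying (U2), when $K>T$.* By (R1) there are at most $12ZLKwT$ of them. The function $x\mapsto\ln(4Zx^2)/x$ decreases for $x\ge2$, so $\Lambda/K\le\ln(4ZT^2)/T$. Hence $wT\le C\ln T$, and these triples contribute at most $CK\ln T$.

*Triples satisfying (U2), when $K\le T$.* Here we must account for the dependence of $p^*$ on the two MUs $k$ and $j$. We claim that two regular markets that differ only in $\theta_k$ and $\theta_j$ have cutoffs within $3h$ of each other.

Let their MU-optimal assignments be $\mu^*$ and $\mu'$, with cutoffs $p^*$ and $p'$. Let $\mathcal Z'=\{y:p^*_y>p'_y\}$, and suppose that $z\in\mathcal Z'$. All types in $\mathcal Z'$ are full in $\mu^*$. In passing from $p^*$ to $p'$, the cutoffs in $\mathcal Z'$ fall and the other cutoffs do not. By (3), the following MUs, apart from $k$ and $j$, are therefore assigned to $\mathcal Z'$ in $\mu'$:

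- every MU assigned to $\mathcal Z'$ in $\mu^*$;
- every MU that is idle in $\mu^*$, has positive utility for $z$, and meets the cutoff $p'_z$.

The first group already equals the number of tasks in $\mathcal Z'$. Hence (R2) gives $\kappa K(p_z^*-p'_z-2h)\le2$. Since $\kappa Kh=4Z\Lambda\ge2$, we obtain $p_z^*-p_z'\le3h$. The claim follows by symmetry.

Now condition on the parameters of all MUs other than $k$ and $j$. By the claim, there is a number $c_z$ such that $|p_z^*-c_z|\le3h\le w$ whenever the market is regular. The values $v_{k,z}$ and $v_{j,z}$ are independent with densities at most $L$. Therefore

$$
\mathbb P\big(\mathcal R,\ |v_{k,z}-p_z^*|\le2w,\ |v_{k,z}-v_{j,z}|\le4r(n)\big)\le6Lw\cdot8Lr(n).
$$

Summing over $k$, $j$, $z$ and $n$ gives at most $96ZL^2K^2w\sqrt{2\ell T}$. Since $K\le T$, we have $Kw\le C\ln T$. This proves (14).

**Step 6: Conclusion.** In a regular market, Lemma 3 and (13) give

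$$
\max_kR_k(T)\le\frac{9HW}K+6Z+22+12\sqrt{ZT\ell}.
$$

The remaining markets have probability at most $3/T$ and regret at most $2T$. The theorem now follows from (14). ∎

## Appendix C: Proof of Theorem 3

**Part (a).** Here $s=0$, so all MUs are reliable on $\mathcal G$. By (5), the complement of $\mathcal G$ contributes at most one slot in expectation. We work on $\mathcal G$.

Call an ordinary slot *quiet* if it has no rejection, no deferral, and no accepted offer with $n_{k,z}<n_\Delta$. A slot with a deferral has $\rho\ge1/K$. The number of slots that are not quiet, including surveys, is therefore at most

$$
\Gamma_T+KZ+K\Gamma_T+KZn_\Delta .
$$

By (8) with $\varepsilon=\Delta$, this is $O(KH\ell/\Delta^2)$.

Consider a quiet slot. Every offer is accepted and has $4r_{k,z}<\Delta$. By Lemma 1 all offers are firm, and each MU receives its best option in $S_k$. By Lemma 2 its expected utility is at least $u^*_k$. It thus suffices to show that $X_t$ is stable.

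An accepted MU has $u_{k,z}>0$ and $v_{k,z}\ge\overline v_{k,z}-2r_{k,z}>-\Delta$. By the definition of $\Delta$, this implies $v_{k,z}>0$. So the first condition of Definition 1 holds.

If $u_{k,z}>u_{k,X_t(k)}$, then $k$ was rejected from $z$ earlier, and so $v_{k,z}<p_z$. It remains to check that $p_z\le p_z^{X_t}$. This is clear if $p_z=0$. Otherwise, take the $q_z$ MUs whose firm offers set the current value of $p_z$. Their values for $z$ are at least $p_z$, so they have not been rejected from $z$. Type $z$ is still the best remaining option of each of them, and they fill it in $X_t$. Hence $p_z^{X_t}\ge p_z$.

**Part (b).** We use the notation of Appendix B. The event that the market is not regular or $\mathcal G$ fails has probability at most $4/T$. We work outside this event. Surveys contribute at most $K\Gamma_T$ misassignments.

In an ordinary slot, a reliable MU that makes no offer is idle in $\mu^*$. At most $s+Q+K\rho+Y$ MUs are unreliable, rejected, deferred, or accepted with an unresolved offer.

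Any other misassigned MU $k$ is accepted with a resolved, and hence firm, offer for some $z\ne\mu^*(k)$. Stability gives $v_{k,z}\le p^*_z$, and $\overline v_{k,z}\ge p_z$ gives $p_z^*-v_{k,z}\le\delta+2r_{k,z}$. Thus (12) applies, and $p^*_z-v_{k,z}\le2\max\{\delta,w\}$. By (R1) there are at most $8ZLK(\delta+w)$ such MUs.

Bounding $\delta$ by (10), the number of misassigned MUs in the slot is at most $C(K\rho+Q+Y+s+Kw)$. Sum over the slots and apply (9), (13) and (14), together with $sT\le K$ and $w\le C\ln(KT)/K$. This gives the claim. ∎

## Appendix D: Proof of Theorem 4

In all markets below, $U$ and $V$ are independent and take the values $\pm1$. For two such variables with means $\alpha$ and $\beta$, where $|\beta|\le0.7$, the relative entropy is at most $(\alpha-\beta)^2/(1-\beta^2)\le2(\alpha-\beta)^2$.

We use three standard facts [19, Chs. 14–15]. Let $\mathbb P$ and $\mathbb P'$ be the laws of the history in two markets that differ in one pair $(k,z)$.

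- Their relative entropy $D$ equals the expected number of samples of that pair under $\mathbb P$, multiplied by the relative entropy of one sample.
- Their total variation distance is at most $\sqrt{D/2}$.
- Every event $E$ satisfies $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-D}$.

**Part (a).** Let $Z=1$ and $q=K/2$. Draw all means independently, with $u_{k,1}$ uniform on $[1/2,1]$ and $v_{k,1}$ uniform on $[0,1]$. Conditions (C1)–(C3) hold with the stated constants. The stable assignment serves the set $\mathcal A$ of the $q$ MUs with the largest $v_{k,1}$.

For a given market, let $f_k$ be the expected fraction of slots in which MU $k$ is served, and let $e_k=|f_k-\mathbf 1_{k\in\mathcal A}|$. Since $\sum_kf_k\le q$, we have $\sum_{k\notin\mathcal A}e_k\le\sum_{k\in\mathcal A}e_k$. Therefore

$$
\max_kR_k(T)\ge\frac T{2q}\sum_{k\in\mathcal A}e_k\ge\frac T{2K}\sum_ke_k. \tag{15}
$$

Fix $k$ and condition on all means except $v_{k,1}$. Then $k\in\mathcal A$ exactly when $v_{k,1}$ exceeds the median $\tau$ of the other $K-1$ values. The density of $\tau$ is symmetric about $1/2$ and nondecreasing on $[0,1/2]$. Hence $\tau\in[1/4,1/2]$ with probability at least $1/4$.

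For such $\tau$ and $0<x\le x_0=1/(5\sqrt T)$, compare the two markets with $v_{k,1}=\tau\pm x$. Here $D\le8x^2T\le8/25$, so the two values of $f_k$ differ by at most $0.4$. The two values of $e_k$ thus sum to at least $1/2$. Integrating over $x$ gives $\mathbb E_\theta[e_k]\ge x_0/8$, and (15) yields the bound $\sqrt T/80$.

**Part (b).** Split the MUs into consecutive blocks of size at most $m+1$, one of which is $\{q,\dots,q+m\}$. At most $K/(m+1)+2$ blocks are needed. For every type, give the first block the platform utility $3/4$, and decrease it by $2\varepsilon$ from each block to the next. All these values are at least $1/4$, and $b_z(\varepsilon)\le m$.

For $z\ge2$, let $u_{k,z}=-1/2-(z-1)\varepsilon$. Each $u_{k,1}$ will be chosen from $\{-\varepsilon,\varepsilon,1/2\}$. Then $a_z(\varepsilon)=0$ for all $z$, and so $\eta(\varepsilon)\le m/q$.

*The linear term.* Let $u_{k,1}=1/2$ for all $k$. Each of the MUs $1,\dots,q+m$ has type $1$ in some stable assignment, so it has $u_k^*=1/2$. Their regrets sum to at least $mT/2$, and one of them has regret at least $mT/(4q)$.

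*The logarithmic term.* We adapt the idea of [7] that exploration by highly ranked players displaces a low-ranked one. In the base market, the last $q$ MUs have $u_{k,1}=1/2$, and all others have $u_{k,1}=-\varepsilon$. For $j\le K-q$, market $j$ differs from the base market only in that $u_{j,1}=\varepsilon$.

In the base market the last $q$ MUs have $u_k^*=1/2$. In market $j$, replacing MU $K$ by MU $j$ gives a stable assignment, so $u_j^*=\varepsilon$.

Let $R$ be the largest regret of any MU in any of these markets, and let $n_j$ be the total number of type-1 tasks performed by MU $j$. In the base market, the regrets of the last $q$ MUs sum to at least $\frac12\sum_{j\le K-q}\mathbb E[n_j]$. Hence some $j$ satisfies

$$
\mathbb E[n_j]\le\frac{2qR}{K-q}\le\frac{8R}H .
$$

By Markov's inequality and $H\ge2$, we have $\mathbb P(n_j>T/2)\le8R/T\le R/(\varepsilon T)$. In market $j$, the regret of MU $j$ is at least $\varepsilon\,\mathbb E'[T-n_j]$, so $\mathbb P'(n_j\le T/2)\le2R/(\varepsilon T)$. Since $D\le8\varepsilon^2\,\mathbb E[n_j]$,

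$$
\frac{3R}{\varepsilon T}\ge\frac12\exp\Big(-\frac{64\varepsilon^2R}H\Big).
$$

Suppose that $R<H\ln T/(256\varepsilon^2)$. Then the last inequality gives $R>\varepsilon T^{3/4}/6$. Since $\sqrt T\ge H/\varepsilon^3$ and $T^{1/4}\ge\frac14\ln T$, this implies $R>H\ln T/(24\varepsilon^2)$, a contradiction.

*The matching upper bound.* In the stated range $T\ge4H^2$, so $\ell\le4\ln T$. If $m=0$, then $g_k\ge\varepsilon$, and the last term of (4) is at most $32H\ell/\varepsilon^2$. If $m\ge1$, then $\varepsilon^2\le m/q$, and

$$
2\sqrt{ZT\ell}\le\frac{H\ell}{\varepsilon^2}+\varepsilon^2T\le\frac{H\ell}{\varepsilon^2}+\frac{mT}q .
$$

In both cases (4) is $O(H\ln T/\varepsilon^2+mT/q)$. ∎
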